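# Hybrid Bandits Without a Link Function: Minimax Regret from Offline Comparisons and the log\* Price of Intransitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid bandit learner receives logged pairwise comparisons of $K$ arms and then acts online for $T$ rounds. Existing guarantees connect the two sources through a parametric link, usually Bradley–Terry. We remove the link. We assume a comparison design fixed in advance, a known horizon, known per-arm bias bounds, and a known constant $\kappa$ such that, up to bias, a better arm wins with margin at least $\kappa$ times its advantage.

When this holds for all pairs, we determine the minimax regret up to universal constants for every design. The result covers online rewards, and online duels that satisfy the analogous margin condition. Without bias, the regret has order
$$\min\Big\{T,\ \max_{|S|\ge2}T\sqrt{|S|/(T+\kappa^2N(S))}\Big\},$$
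where $N(S)$ counts the logged comparisons inside a set $S$ of arms. For $\kappa=1$, one unbiased comparison per pair gives $\Theta(\min\{\sqrt{KT},T^{3/4}\})$.

When the margin holds only for the best arm, the other preferences may be cyclic. With online rewards, this costs at most an additive $\sqrt T$ and then a factor $\sqrt{\log^*K}$, and that factor cannot be removed. The same one-comparison log then gives exactly $\Theta(\min\{T,\sqrt{KT},T^{3/4}+\sqrt{T\log^*K}\})$. With online duels under this weaker assumption, that log does not improve the minimax rate at all.

## 1 Introduction

He et al. (2025) study bandits whose offline and online feedback have different types. They translate between comparisons and rewards with the Bradley–Terry model. Suppose every pair has $N$ unbiased offline comparisons and the online feedback is rewards. Their worst-case bound is then $\min\{\sqrt{KT},T/\sqrt N\}$ up to logarithms, so a complete round-robin tournament ($N=1$) gives no improvement.

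Logged preferences also need not obey any single link. The real-data experiments of He et al. generate them by comparing averages of sampled ratings. Without a link, utilities cannot be estimated from comparisons, and margins cannot be added along paths. We therefore ask:

*How much online regret can offline comparisons save when we know only that better arms tend to win?*

**Contributions.**

- **An exact answer for ordered preferences (Theorem 1).** We characterize the minimax regret up to universal constants for every fixed design, horizon and vector of per-arm bias bounds.
- **The price of intransitivity (Theorem 2).** With online rewards, a Condorcet winner with a margin is almost enough. The loss is a factor $\sqrt{\log^*K}$, apart from an additive $\sqrt T$, and this factor is necessary.
- **A separation between feedback types (Theorem 3).** Without transitivity, the same log can be worth polynomially more to a learner who sees rewards than to one who sees duels.

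**Table 1.** Minimax regret with $N$ unbiased comparisons per pair, $1\le N\le T$ and $\kappa=1$. Every entry is capped at $\min\{T,\sqrt{KT}\}$.

| Assumption | Online rewards | Online duels |
|---|---|---|
| Bradley–Terry (He et al., 2025) | $\tilde O(T/\sqrt N)$ | not treated |
| Order agreement | $\Theta(T^{3/4}N^{-1/4})$ | $\Theta(T^{3/4}N^{-1/4})$ |
| Winner agreement | $\Theta(T^{3/4}N^{-1/4}+\sqrt{T\log^*K})$ | $\Omega(T/\sqrt N)$ and $O(T\sqrt{\ln K/N})$ |

Appendix B compares these results with earlier work and credits the techniques we borrow.

## 2 Preliminaries

There are $K\ge2$ arms with gaps $\Delta_i\in[0,1]$, and an optimal arm $i^*$ with $\Delta_{i^*}=0$. The letters $c,C$ denote positive universal constants. We write $\log^*x$ for the least number of applications of $\ln$ that bring $x$ to at most $1$.

**Online feedback.** There are two types.

- *Rewards.* Pulling $I_t$ returns $\mu_{I_t}$ plus independent centered 1-sub-Gaussian noise. Here $\Delta_i=\max_j\mu_j-\mu_i$ and $\mathrm{Reg}(T)=\mathbb E\sum_t\Delta_{I_t}$.
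- *Duels.* The learner plays $(I_t,I'_t)$, and the first arm wins with probability $p_{I_t,I'_t}$, where $p_{ij}+p_{ji}=1$. Here $\Delta_i=p_{i^*,i}-\frac12\ge0$ and $\mathrm{Reg}(T)=\frac12\mathbb E\sum_t(\Delta_{I_t}+\Delta_{I'_t})$.

**Offline data.** Each pair $\{i,j\}$ has been compared $N_{ij}\ge0$ times. The counts are deterministic and the outcomes are independent. Let $a_{ij}=2p^{\rm off}_{ij}-1=-a_{ji}$ be the offline margin of $i$ over $j$. The learner knows $T$, a constant $\kappa\in(0,1]$, and bias bounds $V_i\in[0,\infty]$.

**Assumption O (order agreement).** There are unknown scores $\nu_i$ with $|\nu_i+\Delta_i|\le V_i$ such that
$$a_{ij}\ge\kappa(\nu_i-\nu_j)\quad\text{whenever }\nu_i\ge\nu_j.$$
For online duels we also require $p_{ij}-\frac12\ge\Delta_j-\Delta_i$ whenever $\Delta_i\le\Delta_j$.

**Assumption W (winner agreement).** For every $j$, we have $a_{i^*j}\ge\kappa(\Delta_j-V_{i^*}-V_j)$.

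Assumption O allows a different link for every pair. It covers Bradley–Terry comparisons with offline means in $[0,1]$, taking $\kappa=2/5$. It also covers Thurstone comparisons with such means and unknown pair-dependent noise scales at most $1$.

Assumption W says nothing about pairs that avoid $i^*$. When $V=0$, O implies W. Let $R^*_{\rm O}$ and $R^*_{\rm W}$ be the minimax regrets over the two classes.

**The critical gap.** Put $N^\varepsilon_{ij}=N_{ij}$ if $\max\{V_i,V_j\}\le\varepsilon$, and $N^\varepsilon_{ij}=0$ otherwise. Let $N^\varepsilon(S)=\sum_{\{i,j\}\subseteq S}N^\varepsilon_{ij}$, and define
$$\varepsilon_*=\sup\Big\{\varepsilon\in(0,1]:\ \varepsilon^2\big(T+\kappa^2N^\varepsilon(S)\big)\le|S|\ \text{ for some }S\subseteq[K],\ |S|\ge2\Big\}.\tag{1}$$
When $V=0$, $T\varepsilon_*$ is the expression in the abstract.

## 3 The HybSieve Algorithm

The algorithm has two modes, O and W. Set $\varepsilon=2\varepsilon_*$. If $\varepsilon>1$, it plays arbitrarily. Otherwise let
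$$\alpha=\max\{1,\varepsilon^2T\},\qquad c_{ij}=\min\{1,\kappa^2\varepsilon^2N^\varepsilon_{ij}\},\qquad J=\log^*K,\qquad\rho_k=2^{-k-2}.$$

**Step 1: Clone the comparisons.**

1. Keep the first $n_{ij}=\min\{N^\varepsilon_{ij},\lceil(\kappa\varepsilon)^{-2}\rceil\}$ comparisons of each pair, coded as $\pm1$.
2. Independently for each kept outcome $Y$, create copies numbered $0,\dots,J$. Select index $k$ with probability $\rho_k$, or no index with the remaining probability. The selected copy equals $Y$, and all other copies are independent fair signs. Forget the selected index.
3. Let $Z^k_{ij}=-Z^k_{ji}$ be the majority of the $k$-th copies for the pair, with ties broken by a fair coin.

**Step 2: Sieve.** Set $\mathcal A_J=[K]$. For $k=J,\dots,1$, let $r_k=\rho_k^2$ in mode O and $r_k=\rho_k$ in mode W, and put
$$s_{ij}=r_k\sqrt{c_{ij}},\qquad\beta_k=\alpha/r_k^2,\qquad h_k=k+\ln(1+|\mathcal A_k|/\beta_k).$$
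Start with weights $w_i=1$ on $\mathcal A_k$ and an empty pivot set $P_k$. Repeat the following $\lceil16\beta_kh_k\rceil$ times, or until $P_k=\mathcal A_k$.

1. Draw $j\in\mathcal A_k\setminus P_k$ with probability proportional to $w_j$, and add it to $P_k$.
2. For every $i\in\mathcal A_k\setminus P_k$, multiply $w_i$ by $1+\frac14(s_{ij}Z^k_{ij}-s_{ij}^2)$.

Then set $\mathcal A_{k-1}=P_k\cup\{i\in\mathcal A_k\setminus P_k:\ w_i>e^{-h_k}\}$.

**Step 3: Play online.**

- *Mode O, $\varepsilon^2T\ge1$.* Run a minimax algorithm on $\mathcal A_0$. For rewards use Lemma 6 with all budgets equal to $\sqrt{T|\mathcal A_0|}$. For duels use Lemma 7.
- *Mode O, $\varepsilon^2T<1$.* While two or more arms of $\mathcal A_0$ remain, take any two and delete the loser under $Z^0$. Commit to the last arm.
- *Mode W (rewards).* Let $\gamma=1$ if $V=0$ and all $N_{ij}$ are equal, and $\gamma=\alpha$ otherwise. Give each arm of $\mathcal A_0$ the budget $B_0=\sqrt{T(|\mathcal A_0|+\gamma J)}$. Put each $P_k$ in uniformly random order, and give its $m$-th entry the budget $B_0(1+m/\gamma)^2$. Run the policy of Lemma 6 on all these entries, treating repeated arms as distinct.

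## 4 Regret Analysis

### 4.1 Order Agreement

**Theorem 1.** For every $K$, $T$, design $(N_{ij})$, $\kappa$ and $V$, and for either type of online feedback,
$$T\varepsilon_*/48\ \le\ R^*_{\rm O}\ \le\ C\,T\varepsilon_*.$$
HybSieve in mode O attains the upper bound. The lower bound also holds for $R^*_{\rm W}$.

**Remark 1 (exchange rate).** By (1), a low-bias comparison is worth $\kappa^2$ online rounds for every set that contains both of its arms. It is worth nothing for other sets. The hardest set determines the regret.

**Remark 2 (knowing the link need not help).** Consider duels with $V=0$ and $\kappa=1$. Every Bradley–Terry instance with $p^{\rm off}=p$ satisfies Assumption O, by concavity of the sigmoid on $[0,\infty)$. Our hard instances are limits of such instances, obtained by sending some utilities to $-\infty$. So $T\varepsilon_*$ is also the minimax rate for unbiased Bradley–Terry duels with unrestricted utilities. We claim no such lower bound for bounded utilities.

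### 4.2 Winner Agreement

**Theorem 2.** Suppose the online feedback is rewards.

(a) For every $K$, $T$, design, $\kappa$ and $V$, HybSieve in mode W shows that
$$R^*_{\rm W}\le C\big(T\varepsilon_*+\sqrt T\big)\sqrt{\log^*K}.$$
If $V=0$ and all $N_{ij}$ are equal, then $R^*_{\rm W}\le C\big(T\varepsilon_*+\sqrt{T\log^*K}\big)$.

(b) Let $V=0$, and split the arms into $g\ge1$ blocks of $n\ge2$ arms. Suppose each pair inside a block is compared $N$ times, where $\kappa^2N\le2T/g$, and no other pair is compared. Then
$$R^*_{\rm W}\ge c\min\big\{T,\sqrt{gT\log^*n}\big\}.$$

**Remark 3 (the factor is tight).** In (b), take $\kappa=1$, $n\ge g$, $T\ge g\log^*K$ and $N=\lceil T/g\rceil$. Every set has $N(S)\ge N\cdot(|S|-g)_+$, so $T\varepsilon_*\le\sqrt{gT}$. Also $\log^*K\le1+\log^*n$. The first bound in (a) is therefore attained up to a constant, and $R^*_{\rm W}\ge c\sqrt{\log^*K}\,R^*_{\rm O}$.

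### 4.3 Uniform Designs

**Theorem 3.** Let $V=0$, $\kappa=1$ and $N_{ij}=N$ for all pairs, where $1\le N\le T$.

(a) For either feedback type, $R^*_{\rm O}\asymp\min\{\sqrt{KT},\ T^{3/4}N^{-1/4}\}$.

(b) For rewards, $R^*_{\rm W}\asymp\min\{T,\ \sqrt{KT},\ T^{3/4}N^{-1/4}+\sqrt{T\log^*K}\}$.

(c) For duels, $c\min\{\sqrt{KT},T/\sqrt N\}\le R^*_{\rm W}\le C\min\{\sqrt{KT},T\sqrt{\ln K/N}\}$.

## 5 Conclusion

Offline comparisons can reduce regret polynomially without a link function. With online rewards, they need almost no transitivity either.

Our guarantees are worst-case, and they need a fixed design and known $T$, $\kappa$ and $V$. The sieve runs in polynomial time once $\varepsilon_*$ is given, but we do not give an efficient way to compute (1) for arbitrary designs. A constant-factor formula for $R^*_{\rm W}$ on every design remains open.

## A Notation

| Notation | Meaning |
|---|---|
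| $c_{ij}$ | strength of the log on pair $\{i,j\}$, in $[0,1]$ |
| $\alpha$ | target size of the final list |
| $\mathcal A_k,\ P_k$ | candidates and pivots in stage $k$ |
| $\mathcal F_k$ | all copies numbered above $k$, and the randomness of the stages that used them |
| $Q$ | low-bias arms, $\{i:V_i\le\varepsilon\}$ |

## B Detailed Comparisons with Existing Works

### B.1 Comparison with He et al. (2025)

Their bound for offline comparisons uses only the counts against the best arm. Their Appendix F considers filtering offline and then running a standard bandit algorithm, but only as a fallback. Theorem 1 shows that this two-stage structure is minimax optimal under Assumption O, provided the filter pools evidence across opponents. They also give instance-dependent bounds and treat offline rewards, which we do not.

### B.2 Comparison with Other Hybrid Bandit Results

Valid bias bounds were introduced to this area by Cheung and Lyu (2024). For offline rewards, Sentenac et al. (2025) obtain a maximum over subsets that resembles (1), up to logarithms. There, each arm can be estimated from its own samples. Chandak et al. (2026) and Zeng et al. (2026) assume linear and generalized linear models, respectively. Effective-resistance bounds (Hendrickx et al., 2019) rely on the Bradley–Terry link.

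### B.3 Comparison with Noisy Selection

Falahatgar et al. (2017) select a near-best item under transitivity, using adaptive queries. Braverman et al. (2016, 2019) study limited rounds with a constant comparison advantage and a design chosen by the learner. Shah and Wainwright (2018) analyze win counting for top-$k$ recovery. Here the design is given and arbitrary, and margins may vanish.

Iterated logarithms appear in the round complexity of Agarwal et al. (2017) and in the multilevel algorithms of Braverman et al. (2019). In Theorem 2, the iterated logarithm is part of the minimax regret of a fully adaptive online learner.

### B.4 Borrowed Techniques

Lemma 1 is a weighted inequality of Motzkin–Straus type. Step 1 is a variant of graph cloning (Brennan et al., 2019). The cancellation in Lemma 3 comes from the algorithm of Grigoriadis and Khachiyan (1995) for skew-symmetric games. Geometric error budgets across stages follow median elimination (Even-Dar et al., 2006).

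## C Proof of Theorem 1

If $\varepsilon>1$, the upper bounds are trivial because $\mathrm{Reg}(T)\le T<2T\varepsilon_*$. Assume $\varepsilon\le1$. Sections C.1–C.4 apply to both modes.

### C.1 Density of the Design

**Lemma 1.** For every $w\in[0,\infty)^K$,
$$\sum_iw_i^2+\sum_{i\ne j}c_{ij}w_iw_j\ \ge\ \frac{(\sum_iw_i)^2}{2\alpha}.$$
If $\varepsilon^2T<1$, then $c_{ij}=1$ for all pairs.

*Proof.* Since $\varepsilon>\varepsilon_*$, every $S$ with $|S|\ge2$ satisfies
$$\kappa^2\varepsilon^2N^\varepsilon(S)>|S|-\varepsilon^2T.\tag{2}$$
Taking $|S|=2$ proves the last claim.

Write $c(S)=\sum_{\{i,j\}\subseteq S}c_{ij}$. Starting from any $S$, repeatedly delete one endpoint of a pair with $c_{ij}=1$, and call the remaining set $S'$. Then $c(S)\ge|S\setminus S'|+c(S')$. We have $c(S')\ge|S'|-\alpha$, by (2) if $|S'|\ge2$ and trivially otherwise. Hence $c(S)\ge|S|-\alpha$ for all $S$.

By homogeneity, assume $\sum_iw_i=2\alpha$. Put $q_i=\min\{w_i,1\}$, and include each $i$ in $S$ independently with probability $q_i$. Taking expectations gives $\sum_{i<j}c_{ij}q_iq_j\ge\sum_iq_i-\alpha$. Since $w_i^2\ge2(w_i-q_i)$, the left side of the lemma is at least
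$$2\sum_i(w_i-q_i)+2\sum_iq_i-2\alpha=2\alpha.\qquad\square$$

### C.2 Properties of the Cloned Comparisons

**Lemma 2.** Given $\mathcal F_k$, the signs $(Z^k_{ij})_{i<j}$ are independent, and the following hold conditionally.

(a) If $a_{ij}\ge u\kappa\varepsilon$ with $u\ge0$, then $\Pr(Z^k_{ij}=1)\ge e^{u\rho_k\sqrt{c_{ij}}/3}\Pr(Z^k_{ij}=-1)$.

(b) If $a_{ij}\ge-2\kappa\varepsilon$, then $\mathbb EZ^k_{ij}\ge-8\rho_k\sqrt{c_{ij}}$.

*Proof.* The copies of an outcome with mean $a$ have joint probability mass function $2^{-J-1}(1+a\sum_l\rho_lz_l)$. Given the copies numbered above $k$, copy $k$ has mean
$$\frac{a\rho_k}{1+a\sum_{l>k}\rho_lz_l}.$$
Since $\sum_l\rho_l<\frac12$, this is $a\rho_k$ times a number in $[\frac23,2]$. Different comparisons remain independent under the conditioning.

Write $n=n_{ij}$. By its definition, $c_{ij}\le\kappa^2\varepsilon^2n\le2c_{ij}$. The case $n=0$ is trivial.

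(a) Majority is monotone, so we may assume that all $n$ signs have mean $b=\frac23u\rho_k\kappa\varepsilon$. Let $X$ be their sum. The likelihood ratio against fair signs is proportional to $e^{\phi X}$, where $\phi=\operatorname{artanh}b\ge b$. Under fair signs, the majority is fair and independent of $|X|$. The odds are therefore
$$\frac{\mathbb E_0e^{\phi|X|}}{\mathbb E_0e^{-\phi|X|}}\ge e^{b\,\mathbb E_0|X|}\ge e^{b\sqrt{n/3}}.$$
The first inequality uses Jensen's inequality and the fact that the denominator is at most $1$. The second uses $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$. Finally, $b\sqrt{n/3}\ge u\rho_k\sqrt{c_{ij}}/3$.

(b) By monotonicity, assume all means equal $-b$, where $b=4\rho_k\kappa\varepsilon$. The KL divergence from fair signs is at most $nb^2$. Pinsker's inequality gives $\mathbb EZ^k_{ij}\ge-b\sqrt{2n}\ge-8\rho_k\sqrt{c_{ij}}$. $\square$

A stage reads each $Z^k_{ij}$ at most once, because pivots leave the weight process. So when a pivot $j$ is drawn, each sign read against $j$ still has its conditional law given $\mathcal F_k$. We use this fact below without further comment.

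### C.3 Size of the Candidate Set

**Lemma 3.** For arbitrary offline outcomes, $\mathbb E|\mathcal A_0|\le C\alpha$.

*Proof.* Fix a stage, and condition on $\mathcal F_k$ and all its signs. Let $W$ and $W'$ be the total weight of the non-pivots before and after a step. The terms $w_iw_js_{ij}Z^k_{ij}$ cancel by antisymmetry. Hence, by Lemma 1,
$$\mathbb E[W'\mid\text{past}]=W-\frac1W\Big(\sum_jw_j^2+\frac{r_k^2}4\sum_{i\ne j}c_{ij}w_iw_j\Big)\le W\Big(1-\frac1{8\beta_k}\Big).$$
The final total weight thus has expectation at most $|\mathcal A_k|e^{-2h_k}$. The expected number of retained non-pivots is at most $|\mathcal A_k|e^{-h_k}\le\beta_k$. Adding the pivots,
$$\mathbb E\big[|\mathcal A_{k-1}|\ \big|\ \mathcal F_k\big]\le18\beta_kh_k.$$

Let $x_k=\mathbb E|\mathcal A_k|/\beta_k$, with $\beta_0$ defined by the same formula as the other $\beta_k$. Since $\beta_k\le16\beta_{k-1}$, Jensen's inequality gives
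$$x_{k-1}\le288\big(k+\ln(1+x_k)\big).$$
Put $y_J=K$ and $y_{k-1}=\max\{1,\ln y_k\}$, so that $y_0=1$. We claim that $x_k\le4000(k+y_k)$, which is clear for $k=J$.

If the claim holds at $k$, then $1+x_k\le8000(k+1)y_k$. So $\ln(1+x_k)\le9+k+y_{k-1}$, and
$$x_{k-1}\le288(2k+9+y_{k-1})\le3456(k-1+y_{k-1}).$$
Thus $\mathbb E|\mathcal A_0|\le4000\beta_0\le C\alpha$. $\square$

### C.4 Moments of One Update

**Lemma 4.** Let $Z$ be a random sign, $0\le s\le\frac18$, $\theta\ge8$, and $M=1+\frac14(sZ-s^2)$.

(a) If $\Pr(Z=1)\ge e^{2\theta s}\Pr(Z=-1)$, then $\mathbb EM^{-4\theta}\le e^{-\theta s^2}$.

(b) If $\mathbb EZ\ge-8s$, then $\mathbb EM^{-4\theta}\le e^{2\theta^2s^2}$.

*Proof.* We have $|M-1|\le s/2$, and $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$. Therefore $M^{-4\theta}\le\exp(-\theta sZ+2\theta s^2)$.

In case (a), $\mathbb Ee^{-\theta sZ}\le1/\cosh(\theta s)$. By convexity, and since $\ln\cosh y\ge5y^2/12$ on $[0,1]$,
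$$\ln\cosh(\theta s)\ge\tfrac\theta8\ln\cosh(8s)\ge3\theta s^2.$$

In case (b), Hoeffding's lemma gives $\mathbb Ee^{-\theta sZ}\le\exp(8\theta s^2+\theta^2s^2/2)$. Finally, $10\theta+\theta^2/2\le2\theta^2$. $\square$

### C.5 Proof of the Regret Upper Bound

**Lemma 5.** Under Assumption O, in mode O, $\mathbb E\min_{i\in\mathcal A_0}\Delta_i\le15\varepsilon$.

*Proof.* An arm outside $Q$ has $c_{ij}=0$ for all $j$, so it is never dropped. We may therefore assume $i^*\in Q$. An arm can be dropped only if some pivot lies in $Q$, so every $\mathcal A_k$ meets $Q$. Let $m_k=\max\{\nu_i:i\in\mathcal A_k\cap Q\}$.

Condition on $\mathcal F_k$, let $i$ attain $m_k$, and fix $\theta\ge8$. Call $j\in\mathcal A_k\cap Q$ *near* if $\nu_j>m_k-6\theta\rho_k\varepsilon$. In particular, $i$ is near.

Consider a pivot $j$ that is not near. If $j\notin Q$, then $s_{ij}=0$. Otherwise $a_{ij}\ge6\theta\rho_k\kappa\varepsilon$, and Lemma 2(a) gives odds at least $\exp(2\theta\rho_k^2\sqrt{c_{ij}})=e^{2\theta s_{ij}}$. By Lemma 4(a),
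$$w_i^{-4\theta}\cdot\mathbf 1\{\text{no near pivot so far}\}$$
is a nonnegative supermartingale that starts at $1$.

Suppose $m_k-m_{k-1}\ge6\theta\rho_k\varepsilon$. Then no near arm became a pivot and $i$ was dropped, so the supermartingale ends at or above $e^{4\theta h_k}\ge e^{4\theta}$. This has probability at most $e^{-4\theta}$.

Integrating over $\theta$ gives $\mathbb E(m_k-m_{k-1})\le49\rho_k\varepsilon$. Summing over $k\ge1$ gives $\mathbb E(m_J-m_0)\le13\varepsilon$. Finally, $m_J\ge\nu_{i^*}\ge-\varepsilon$, and the arm attaining $m_0$ has gap at most $\varepsilon-m_0$. $\square$

*Proof of the upper bound.* **Case 1: $\varepsilon^2T\ge1$.** Let $b$ minimize the gap on $\mathcal A_0$. Given the offline phase, the regret is at most $T\Delta_b+C\sqrt{T|\mathcal A_0|}$. For rewards this is Lemma 6. For duels it follows from Lemma 7, because $\Delta_j-\Delta_b\le p_{bj}-\frac12$ on $\mathcal A_0$. Lemmas 3 and 5 and Jensen's inequality give
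$$\mathrm{Reg}(T)\le15T\varepsilon+C\sqrt{T\alpha}\le CT\varepsilon.$$

**Case 2: $\varepsilon^2T<1$.** Here $\alpha=1$, every $c_{ij}=1$, and $Q=[K]$. Consider a knockout match between arms whose scores differ by $u\varepsilon$. By Lemma 2(a) with $\rho_0=\frac14$, the better arm loses with probability at most $e^{-u/12}$.

The match therefore lowers the best remaining score by at most $u\varepsilon e^{-u/12}\le5\varepsilon$ in expectation. With the bound on $m_0$ from Lemma 5, the final arm has expected gap at most $15\varepsilon+5\varepsilon\,\mathbb E|\mathcal A_0|\le C\varepsilon$. $\square$

### C.6 Proof of the Regret Lower Bound

In this subsection, let $\varepsilon$ and $S$ be any pair that satisfies the inequality in (1). Put $\Delta=\varepsilon/12$ and $S_0=\{i\in S:V_i\le\varepsilon\}$. We choose a set $U$ with $|U|\ge2$ as follows.

- **Case 1: $|S_0|>|S|/2$.** Take $U=S_0$. Then $\varepsilon^2(T+\kappa^2N(U))\le2|U|$.
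- **Case 2: otherwise.** Take $U=S\setminus S_0$, unless this is a single arm. In that event $|S|=2$, and we take $U=S$. Then $\varepsilon^2T\le2|U|$, and at most one arm of $U$ has $V_i\le\varepsilon$.

For $u\in U$, define an instance with $\Delta_u=0$, gap $\Delta$ on $U\setminus\{u\}$, and gap $\frac12$ outside $U$.

- Rewards are $\mathcal N(\Delta-\Delta_i,1)$.
- In duels, $u$ beats the rest of $U$ with probability $\frac12+\Delta$.
- Both offline and in duels, arms of $U$ beat outside arms with probability $1$.
- In Case 1, $a_{uj}=2\kappa\Delta$ for $j\in U\setminus\{u\}$.
- All other offline and online comparisons are fair.

These instances satisfy Assumption O. In Case 1, take $\nu_i=-\Delta_i$. In Case 2, take $\nu_i=-\frac12$ outside $U$ and make $\nu$ constant on $U$. The constant is $-\Delta_l$ if $U$ has a low-bias arm $l$, and $0$ otherwise. The instances also satisfy Assumption W, since in Case 2 every pair in $U$ contains an arm with $V_i>\Delta$.

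Let $\mathbb P_u$ be the law of the transcript. Let $\mathbb P_0$ be its law when all comparisons inside $U$ are fair, rewards on $U$ are $\mathcal N(0,1)$, and everything else is unchanged.

The KL divergence from a fair sign to a sign of mean $b$ is at most $b^2$ for $|b|\le\frac12$. Each observation involves at most two arms. By the chain rule,
$$\sum_{u\in U}\mathrm{KL}(\mathbb P_0,\mathbb P_u)\le8\Delta^2\big(T+\kappa^2N(U)\mathbf 1\{\text{Case 1}\}\big)\le|U|/9.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac14$. Lemma 8 with the sets $\{u\}$ gives regret at least $T\varepsilon/48$. Taking the supremum over $\varepsilon$ completes the proof. $\square$

## D Proof of Theorem 2

### D.1 Upper Bound

For an integer $\theta\ge8$, call $j$ *$\theta$-good* if $\Delta_j\le(6\theta+2)\varepsilon$, and *bad* otherwise. If $i^*\notin Q$, then $i^*\in\mathcal A_0$. Suppose instead that $i^*\in Q$, and consider a stage with $i^*\in\mathcal A_k$.

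A pivot $j\notin Q$ has $s_{i^*j}=0$. A pivot $j\in Q$ has $a_{i^*j}\ge-2\kappa\varepsilon$, and $a_{i^*j}\ge6\theta\kappa\varepsilon$ if it is bad. Since $r_k=\rho_k$, Lemma 2 shows that Lemma 4(b) applies to good pivots and Lemma 4(a) to bad ones.

Let $v_{\rm g}$ and $v_{\rm b}$ be the running sums of $s_{i^*j}^2$ over good and bad pivots. The process
$$w_{i^*}^{-4\theta}\exp(\theta v_{\rm b}-2\theta^2v_{\rm g}),$$
frozen if $i^*$ becomes a pivot, is a nonnegative supermartingale that starts at $1$. It ends at or above $e^{2\theta h_k}$ with probability at most $e^{-2\theta k}$. Outside this event, dropping $i^*$ implies
$$2\theta v_{\rm g}>2h_k+v_{\rm b}.\tag{3}$$

We claim that (3) forces a fraction at least $1/(17\gamma\theta)$ of $P_k$ to be $\theta$-good.

- If $\gamma=\alpha$, use $s_{i^*j}^2\le\rho_k^2$. There are at least $h_k/(\theta\rho_k^2)$ good pivots, while $|P_k|\le17\alpha h_k/\rho_k^2$.
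- If $V=0$ and the design is uniform, all $s_{i^*j}$ are equal. Then (3) makes the fraction at least $1/(2\theta+1)$.

Let $\Theta$ be the least integer $\theta\ge8$ for which either $i^*\in\mathcal A_0$, or some $P_k$ has this fraction of $\theta$-good arms. We have shown that
$$\Pr(\Theta>\theta)\le\sum_{k\ge1}e^{-2\theta k}\le2e^{-2\theta}.$$
In particular, $\mathbb E\Theta^4\le C$.

The budgets in Step 3 satisfy the condition of Lemma 6. Indeed, $\sum_{m\ge1}(1+m/\gamma)^{-2}\le\gamma$, so the sum of $T/B$ over all entries is at most $T(|\mathcal A_0|+\gamma J)/B_0=B_0$.

Condition on the sieve. If $i^*\in\mathcal A_0$, the regret is at most $252B_0$. Otherwise take a set $P_k$ as in the definition of $\Theta$, and let $\tau$ be the position of its first $\Theta$-good entry. With $f=1/(17\gamma\Theta)$, we have $\Pr(\tau>m)\le(1-f)^m$, and so $\mathbb E\tau^2\le2/f^2$. Lemma 6 bounds the conditional regret by
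$$(6\Theta+2)T\varepsilon+252B_0\,\mathbb E(1+\tau/\gamma)^2\le C\Theta T\varepsilon+CB_0\Theta^2.$$
The Cauchy–Schwarz inequality and Lemma 3 give
$$\mathrm{Reg}(T)\le CT\varepsilon+C\sqrt{T(\alpha+\gamma J)}.$$
Since $\sqrt{T\alpha}\le\sqrt T+T\varepsilon$, the choices $\gamma=\alpha$ and $\gamma=1$ give the two bounds in (a). $\square$

### D.2 Lower Bound

The idea is to arrange each block in levels whose sizes grow like a tower. A Condorcet winner can then hide in any level, because the level has enough arms that beat all earlier levels by chance.

If $\log^*n\le9$, apply the lower bound of Theorem 1 with $S$ containing two arms from each block. This gives $\varepsilon_*\ge\min\{1,\sqrt{2g/(3T)}\}$, which suffices. Otherwise put
$$L=\Big\lfloor\frac{\log^*n-4}3\Big\rfloor\ge\max\Big\{2,\frac{\log^*n}6\Big\},\qquad M=gL,\qquad\Delta=\tfrac14\min\{1,\sqrt{M/T}\}.$$

**Levels.** Define $t_0=0$, $d_\ell=\lceil16e^{Lt_{\ell-1}}\rceil$ and $t_\ell=t_{\ell-1}+d_\ell$. The numbers $u_\ell=\max\{t_\ell,L,16\}$ satisfy
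$$u_\ell\le18e^{u_{\ell-1}^2}\le\exp(\exp(u_{\ell-1})).$$
Hence $\log^*t_L\le2L+\log^*u_0\le3L+3<\log^*n$, and so $t_L<n$. Split every block into levels of sizes $d_1,\dots,d_L$, adding the leftover arms to the last level. This gives $M$ disjoint levels.

**Instances.** In the *reference* offline law, arms of the same level tie. Within a block, an arm of an earlier level has margin $\kappa\Delta$ over an arm of a later level.

For a level $G$ and an arm $u\in G$, define an instance as follows. Rewards are $\mathcal N(\Delta,1)$ on $G$ and $\mathcal N(0,1)$ elsewhere. Set $a_{uj}=\kappa\Delta$ for all $j\notin G$, and leave the other margins as in the reference law. Assumption W holds with $i^*=u$. Let $\mathbb P_G$ be the law of the transcript when $u$ is uniform on $G$.

**The log does not reveal the level.** Let $G$ be the $\ell$-th level of its block. The only observed comparisons that differ from the reference law are the $Nt_{\ell-1}$ comparisons between $u$ and the earlier levels. Their mean changes from $-b$ to $b$, where $b=\kappa\Delta\le\frac14$.

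Let $\Lambda_u$ be the offline likelihood ratio. Different arms $u\in G$ affect disjoint sets of comparisons. So, under the reference law, the $\Lambda_u$ are independent with mean $1$, and
$$\mathbb E\Lambda_u^2=\Big(1+\frac{4b^2}{1-b^2}\Big)^{Nt_{\ell-1}}\le e^{8b^2Nt_{\ell-1}}\le e^{Lt_{\ell-1}}.$$
The last step uses $\kappa^2N\le2T/g$ and $\Delta^2\le gL/(16T)$.

The average of the $\Lambda_u$ therefore has variance at most $\frac1{16}$. The offline mixture is within total variation distance $\frac18$ of the reference law.

**The online phase.** Rewards depend on $G$ but not on $u$. Hence $\mathbb P_G$ is within distance $\frac18$ of the law $\mathbb P'_G$ that combines the reference log with the rewards of $G$.

Let $\mathbb P_0$ combine the reference log with $\mathcal N(0,1)$ rewards on all arms. The chain rule gives
$$\frac1M\sum_G\mathrm{KL}(\mathbb P_0,\mathbb P'_G)\le\frac{T\Delta^2}{2M}\le\frac1{32}.$$
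So the average distance from $\mathbb P_0$ to $\mathbb P'_G$ is at most $\frac18$, and the average distance to $\mathbb P_G$ is at most $\frac14$. Lemma 8 gives regret at least $\frac1{16}\min\{T,\sqrt{gLT}\}$, which proves (b). $\square$

Ties are not essential here. Raising $\mu_u$ by $\eta$ and every $a_{uj}$ with $j\ne u$ by $\kappa\eta$ makes $u$ the unique optimum, and the bound survives as $\eta\downarrow0$.

## E Proof of Theorem 3

**(a)** A set of $m\ge2$ arms has $Nm^2/4\le N(S)\le Nm^2/2$. Hence
$$\frac m{T+N(S)}\le\min\Big\{\frac KT,\frac1{\sqrt{TN}}\Big\}.$$
The choice $m=\min\{K,\lceil2\sqrt{T/N}\rceil\}$ attains this up to a constant. Now apply Theorem 1.

**(b)** For the upper bound, use the second bound of Theorem 2(a), together with $\log^*K\le K$ and $\mathrm{Reg}(T)\le T$. For the lower bound, combine Theorem 1 with Theorem 2(b) for $g=1$.

**(c) Upper bound.** Lemma 7 on all arms, with $b=i^*$, gives $C\sqrt{KT}$.

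Alternatively, let $\hat a$ be the empirical margin matrix. It is antisymmetric, so by the minimax theorem some distribution $q$ satisfies $\sum_j\hat a_{ij}q_j\le0$ for all $i$. Draw both arms from $q$ in every round. By Assumption W,
$$\sum_jq_j\Delta_j\le\sum_jq_ja_{i^*j}\le\max_j(a_{i^*j}-\hat a_{i^*j}).$$
The right side has expectation at most $\sqrt{2\ln K/N}$.

**Lower bound.** Let $\Delta=\frac17(N+T/(K-1))^{-1/2}$, and take $p^{\rm off}=p$. In the first instance, arm $1$ beats every other arm with probability $\frac12+\Delta$, and all other pairs tie. Some arm $u\ne1$ duels arm $1$ at most $T/(K-1)$ times in expectation.

In the second instance, reverse only the pair $\{1,u\}$. Then $u$ is a Condorcet winner and arm $1$ has gap $\Delta$. Both instances satisfy Assumption W.

Each comparison of this pair contributes at most $22\Delta^2$ to the KL divergence. The total is below $\frac12$, so the two laws are within distance $\frac12$. Apply Lemma 8 to the sets $\{1\}$ and $[K]\setminus\{1\}$, with $\mathbb P_0$ the first law. The regret is at least $T\Delta/4\ge c\min\{\sqrt{KT},T/\sqrt N\}$. $\square$

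## F Useful Lemmas

**Lemma 6 (Unbalanced MOSS; Lattimore, 2015).** Consider finitely many arms whose means differ by at most $1$, with 1-sub-Gaussian noise. Let the budgets $B_i>0$ satisfy $B_i\ge\sum_jT/B_j$ for all $i$. Then some policy satisfies
$$T\mu_i-\mathbb E\sum_t\mu_{I_t}\le252B_i\quad\text{for every }i.$$

The published statement requires $B_i\le T$. Arms with larger budgets can be discarded, since the bound is trivial for them. In our setting, the conclusion reads $\mathrm{Reg}(T)\le T\Delta_i+252B_i$.

**Lemma 7 (Sparring; Ailon et al., 2014; Dudík et al., 2015; Saha and Gaillard, 2022).** For any set $\mathcal A$ of arms, some dueling policy on $\mathcal A$ satisfies
$$\mathbb E\sum_t\big(p_{b,I_t}+p_{b,I'_t}-1\big)\le C\sqrt{T|\mathcal A|}\quad\text{for every }b\in\mathcal A.$$

*Proof.* There are bandit algorithms with expected regret $O(\sqrt{T|\mathcal A|})$ against each fixed arm, for adaptively chosen rewards in $[0,1]$ (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021). Let two independent copies choose $I_t$ and $I'_t$, and reward the copy that wins. The two rewards sum to $1$. Adding the two regret bounds against $b$ proves the claim. $\square$

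**Lemma 8 (Testing bound).** Let $G_1,\dots,G_M$ be disjoint sets of arms, with $M\ge2$. Let $\mathbb P_m$ be the law of a policy's transcript under a mixture of instances in which every arm outside $G_m$ has gap at least $\Delta$. Suppose $\frac1M\sum_m\mathrm{TV}(\mathbb P_0,\mathbb P_m)\le\frac14$ for some law $\mathbb P_0$. Then the policy has regret at least $T\Delta/4$ on one of these instances.

*Proof.* Let $F_m\in[0,1]$ be the fraction of plays that fall in $G_m$, counting both arms of a duel. Since $\sum_mF_m\le1$,
$$\frac1M\sum_m\mathbb E_mF_m\le\frac1M+\frac14\le\frac34.$$
The regret under $\mathbb P_m$ is at least $T\Delta(1-\mathbb E_mF_m)$. $\square$
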